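\documentclass[onecolumn,12pt]{IEEEtran}
\usepackage{amssymb,amsmath,amsthm,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{assumptions}{Assumptions}
\newtheorem{problem}{Problem}

\newcommand{\E}{{\mathbb E}}
\newcommand{\PP}{{\mathbb P}}
\newcommand{\QQ}{{\mathbb Q}}
\newcommand{\R}{{\mathbb R}}
\newcommand{\Nb}{{\cal N}}
\newcommand{\G}{{\cal G}}
\newcommand{\KL}{{\cal D}}
\newcommand{\eps}{\epsilon}
\newcommand{\JC}{J_{\rm C}}
\newcommand{\JN}{J_{\rm NIS}}
\newcommand{\JF}{J_{\rm FIS}}
\newcommand{\JL}{J_{\rm LIN}}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title{\bf Nonanticipative Versus Feedback Signaling in Linear-Quadratic Team Games with Matched Noise: Worst-Case Pay-off Ratios}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
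We compare two noiseless information structures on an undirected network of $N$ decision makers. Under the nonanticipative structure, neighbors observe each other's Brownian motions. Under the feedback structure, they observe each other's controlled input paths, or equivalently their states when the subsystems are uncoupled and fully actuated. The games are linear-quadratic, with finite horizon, zero initial state, and noise matched to the decisions.

Over all such games and networks, the largest factor by which feedback strategies, linear or not, improve on the optimal nonanticipative strategy is $N/2+O(\sqrt N)$. Feedback can also be worse by a factor approaching $\lfloor N/2\rfloor$. Relative to the centralized optimum, the worst-case loss of linear feedback lies between $\gamma$ and $4\gamma$, where $\gamma$ is the domination number of the network. For arbitrary feedback it lies between the fractional domination number and $4\gamma$, and the constant $4$ cannot be lowered.
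\end{abstract}

\section{Introduction}

Charalambous and Ahmed \cite{CA1,CA2} study team games in which each decision maker (DM) acts on one of two kinds of noiseless information. Nonanticipative information is generated by some of the Brownian motions, and feedback information by functionals of the state. For linear-quadratic games with the first kind, they obtain the optimal strategies from Riccati equations \cite[Theorem~3]{CA2}. For the second kind, they state the same conditional Hamiltonian conditions \cite[Theorem~2(II)]{CA2} and expect the optimal laws to keep their form \cite[Remark~4]{CA2}. They also raise the question of what signaling among the DMs achieves.

Signaling through the state can be profitable \cite{Wit,MS,AM,PS,CG}, and the case of one sensor that reaches one controller through a channel is well understood \cite{SK,LS,BB,KH}. Worst-case pay-off ratios have been computed for designers with limited knowledge of the model \cite{LD,FLJ}. For plants with local interactions, and under further hypotheses, the loss from decentralization decays exponentially in the communication radius \cite{Shin}. The result closest in form to ours is that of Grimsman et al.\ \cite{Grim}, who bound the efficiency of distributed greedy submodular maximization by the fractional independence number of an information graph.

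These works leave open how far feedback can improve on the nonanticipative optimum when all nonlinear strategies are allowed. We answer this question for linear-quadratic games on undirected networks, with zero initial state and with the noise of each DM added to its decision. Without a matching condition of this kind the improvement is unbounded already for three DMs (Remark~\ref{r-match}). Write $\JC$, $\JN$, $\JF$ and $\JL$ for the infimal centralized, nonanticipative, feedback and linear feedback pay-offs. For this class of games we prove the following.

\begin{enumerate}
\item Over all games and networks with $N\ge3$ DMs,
\[
\frac{N-1}{2}\le \sup\frac{\JN}{\JF}\le\frac{(\sqrt N+1)^2}{2}.
\]
In the example that gives the lower bound, every solution of the conditional Hamiltonian equations of \cite{CA2} loses a factor approaching $(N-1)/2$ or more.

\item The supremum of the opposite ratio $\JF/\JN$ lies between $\lfloor N/2\rfloor$ and $3N/5+1$. Over bipartite networks it lies between $\lfloor N/2\rfloor$ and $\lfloor N/2\rfloor+1$.

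\item On every network, the supremum of $\JL/\JC$ lies between the domination number $\gamma$ and $4\gamma$. That of $\JF/\JC$ lies between the fractional domination number and $4\gamma$. In contrast, the supremum of $\JN/\JC$ is at least the independence number, with equality on perfect graphs.

\item On a star with $N$ vertices the supremum of $\JF/\JC$ tends to $4$ as $N\to\infty$. Thus nonlinear strategies cannot lower the constant in 3).
\end{enumerate}

Section~\ref{s-form} defines the games and proves the two inequalities on which the comparison rests. Section~\ref{s-main} treats each information structure and then compares them. Section~\ref{s-conc} records what remains open.

\section{Team Games on Signaling Networks}
\label{s-form}

We write ${\mathbb Z}_N=\{1,\dots,N\}$, use $*$ for transposition and $\preceq$ for the semidefinite order, and take natural logarithms. Relative entropy is denoted by $\KL$. We use the Gibbs inequality
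\begin{equation}
\KL(\PP\|\PP')+\E^{\PP}f\ \ge\ -\log\E^{\PP'}e^{-f}\qquad (f\text{ bounded below}). \label{gibbs}
\end{equation}

\subsection{Distributed Systems with Matched Noise}

\noindent{\bf Dynamics.} Let $W^1,\dots,W^N$ be independent standard Brownian motions of dimensions $d_i\ge1$. DM $i$ chooses $u^i_t\in\R^{d_i}$. Its \emph{input path} $y^i$ and the state $x$ satisfy
\begin{equation}
dy^i=u^i_t\,dt+dW^i,\qquad dx=A(t)x\,dt+\sum_{i=1}^N B^{(i)}(t)\,dy^i,\qquad y(0)=0,\quad x(0)=0. \label{sys}
\end{equation}

\noindent{\bf Pay-off Functional.} The team minimizes $J(u)=\sum_iD_i+V$, where
\[
D_i=\frac12\E\int_0^T|u^i_t|^2dt,\qquad V=\E F(x),\qquad F(x)=\frac12\int_0^Tx^*Hx\,dt+\frac12x(T)^*Mx(T).
\]

\begin{assumptions}
\label{a1}
The matrices $A(\cdot)$, $B^{(i)}(\cdot)$ and $H(\cdot)$ are deterministic, bounded and measurable, $H(t)\succeq0$, $M\succeq0$, and $T<\infty$.
\end{assumptions}

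A \emph{game} is any choice of dimensions and data satisfying Assumptions~\ref{a1}. This is the Linear-Quadratic Form of \cite{CA2} with $G=B$ and $R=I$, which is the matching condition of path integral control \cite{Kap}. For $S\subset{\mathbb Z}_N$ put
\[
p_i=B^{(i)}B^{(i),*},\qquad p_S=\sum_{i\in S}p_i,\qquad p=p_{{\mathbb Z}_N},\qquad D_S=\sum_{i\in S}D_i .
\]

\subsection{Information Structures and Worst-Case Ratios}

A \emph{network} is an undirected graph $\Gamma$ on ${\mathbb Z}_N$. The set $\Nb_i$ consists of $i$ and its neighbors. All strategies must satisfy $\E\int_0^T|u_t|^2dt<\infty$.

\medskip\noindent{\bf (C): Centralized.} The decision $u$ is adapted to $W$.

\medskip\noindent{\bf (NIS): Nonanticipative.} Each $u^i$ is adapted to $(W^j)_{j\in\Nb_i}$.

\medskip\noindent{\bf (FIS): Feedback.} Each $u^i$ is a progressively measurable functional of the paths $(y^j)_{j\in\Nb_i}$. Any weak solution of (\ref{sys}) is admitted.

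\medskip\noindent{\bf (LIN): Linear feedback.} This is the special case $u^i_t=\sum_{j\in\Nb_i}\int_0^t\kappa^{ij}(t,s)\,dy^j(s)$, with deterministic square integrable kernels.

\medskip
If $A$ and $B=[B^{(1)},\dots,B^{(N)}]$ are block diagonal and $B$ has a bounded inverse, then observing $y^j$ is the same as observing the state $x^j$ of subsystem $j$. The linear strategies that we construct have unique strong solutions, so the results hold equally if only strong solutions are admitted.

\begin{problem}(Worst-case ratios)
Let $\JC,\JN,\JF,\JL$ be the infima of $J$ over these four classes. Find the suprema $\rho_{\rm NIS}(\Gamma)$, $\rho_{\rm FIS}(\Gamma)$, $\rho_{\rm LIN}(\Gamma)$ of $\JN/\JC$, $\JF/\JC$, $\JL/\JC$ over all games with $\JC>0$. Find also how large $\JN/\JF$ and $\JF/\JN$ can be for such games.
\end{problem}

\begin{definition}(Network parameters)
The independence number $\alpha$ is the largest size of a set containing no edge. The number $\alpha^*$ is the least total weight of a nonnegative weighting of cliques that covers each vertex with weight at least one. The domination number $\gamma$ is the least number of sets $\Nb_i$ that cover ${\mathbb Z}_N$. The fractional domination number, in its dual form, is
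\[
\gamma^*=\max\Big\{\sum_jw_j:\ w\ge0,\ \sum_{j\in\Nb_i}w_j\le1\ \ \forall i\Big\}.
\]
\end{definition}

It is known that $\alpha=\alpha^*$ for perfect graphs \cite{Lov72}, that $\gamma^*\le\gamma\le(1+\log N)\gamma^*$ \cite{Lov75}, and that $\gamma=\gamma^*$ for trees \cite{MM}.

\subsection{Riccati and Entropy Inequalities}

For a bounded measurable function $q(t)\succeq0$, let $K[q]$ solve
\[
\dot K+A^*K+KA-KqK+H=0,\qquad K(T)=M,
\]
and define $\Lambda(q)=\frac12\int_0^T\tr(qK[q])\,dt$.

\begin{lemma}
\label{l-ric}
The following hold.
\begin{enumerate}
\item[(a)] If $q\preceq q'$ then $K[q']\preceq K[q]$. If $0<\eps\le1$ then $K[\eps q]\preceq\eps^{-1}K[q]$.
\item[(b)] Let $d\xi=A\xi\,dt+q^{1/2}d\beta$ and $\xi(0)=0$, with $\beta$ a standard Brownian motion. For every continuous process $\eta$ independent of $\xi$,
\[
\E e^{-F(\xi+\eta)}\le\E e^{-F(\xi)}=e^{-\Lambda(q)}.
\]
\item[(c)] For fixed $q_0\succeq0$, the map $q\mapsto\frac12\int_0^T\tr(qK[q+q_0])\,dt$ is nondecreasing. In particular, $\Lambda$ is nondecreasing.
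\end{enumerate}
\end{lemma}

\begin{proof}
(a) The matrix $K[q]$ gives the value of the deterministic regulator with input matrix $q^{1/2}$. Enlarging $q$ makes every drift available at no greater energy. Replacing $q$ by $\eps q$ multiplies the energy of every drift by $1/\eps$.

(b) With $K=K[q]$, It\^o's formula shows that
\[
\exp\Big\{-\frac12\xi(t)^*K(t)\xi(t)-\frac12\int_0^t\xi^*H\xi\,ds-\frac12\int_t^T\tr(qK)\,ds\Big\}
\]
is a bounded martingale. This gives the equality. The sublevel sets of $F$ are convex and symmetric. By Anderson's inequality \cite{And}, translating such a set does not increase its centered Gaussian measure. Conditioning on $\eta$ gives the inequality.

(c) If $q\preceq q'$, the process associated with $q'$ has the law of $\xi$ plus an independent process associated with $q'-q$. Hence $\Lambda(q)\le\Lambda(q')$ by (b). The map in question equals $\Lambda(q+q_0)-\frac12\int_0^T\tr(q_0K[q+q_0])\,dt$, and the subtracted term is nonincreasing by (a).
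\end{proof}

Let $u$ be adapted to any filtration for which $W$ is a Brownian motion. Completing the square gives
\begin{equation}
J(u)=\Lambda(p)+\frac12\E\int_0^T\big|u_t+B^*K[p]x(t)\big|^2dt. \label{square}
\end{equation}
Thus $\JC=\Lambda(p)$, and $\JC$ is a lower bound for the other three infima. By Lemma~\ref{l-ric}(c),
\begin{equation}
\Lambda(p_S)\le\JC\qquad\text{for all }S\subset{\mathbb Z}_N. \label{sub}
\end{equation}
The same completion of the square, with weights $r_i>0$ on the decisions, gives our first basic inequality:
\begin{equation}
\sum_ir_iD_i+V\ \ge\ \frac12\int_0^T\tr\Big(p\,K\Big[\sum_ip_i/r_i\Big]\Big)dt. \label{weighted}
\end{equation}

The second basic inequality uses the network. Call a feedback strategy \emph{bounded} if $\int_0^T|u_t|^2dt$ is bounded uniformly over all paths. By the theorems of Novikov and Girsanov, the law $\PP$ of $y$ is then given in terms of Wiener measure $\QQ$ by
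\begin{equation}
\frac{d\PP}{d\QQ}=\prod_iZ_i,\qquad Z_i=\exp\Big\{\int_0^T\langle u^i_t,dy^i\rangle-\frac12\int_0^T|u^i_t|^2dt\Big\},\qquad \E^{\PP}\log Z_i=D_i. \label{gir}
\end{equation}

\begin{lemma}
\label{l-trunc}
For every feedback strategy there are bounded feedback strategies whose values of $D_1,\dots,D_N,V$ converge to those of the given strategy.
\end{lemma}

\begin{proof}
Replace $u^i_t$ by $u^i_t\,1\{\int_0^t|u^i_s|^2ds<n\}$, which uses only the information of DM $i$. Let $\Omega_n$ be the set of paths on which $\int_0^T|u^i_s|^2ds<n$ for all $i$. Apply Girsanov's theorem up to the first time one of these integrals reaches $n$. It shows that the original and the truncated laws agree on $\Omega_n$. Since the original energy is integrable, $\Omega_n^c$ has probability $o(1/n)$ under both laws.

Under the truncated strategy the energy is at most $Nn$. Moreover $F(x)\le Cn+2F(\xi)$, where $C$ depends only on the game and $\xi$ is the response to $W$ alone. The variable $F(\xi)$ is integrable and its law does not depend on $n$. So the contribution of $\Omega_n^c$ to each of $D_i$ and $V$ tends to zero under both laws.
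\end{proof}

The next lemma is a cut-set bound in the spirit of \cite{CT,PS}. The DMs that observe $y^j$ must pay for its noise, however strong the other actuators are.

\begin{lemma}(Neighborhood inequality)
\label{l-cut}
For every feedback strategy, every $j\in{\mathbb Z}_N$ and every $\theta>0$,
\[
D_{\Nb_j}+\theta V\ \ge\ \Lambda(\theta p_j).
\]
\end{lemma}

\begin{proof}
By Lemma~\ref{l-trunc} we may assume that the strategy is bounded. Define a probability measure by $d\PP'=\prod_{i\notin\Nb_j}Z_i\,d\QQ$. By (\ref{gir}), $\KL(\PP\|\PP')=D_{\Nb_j}$. The density of $\PP'$ does not involve $y^j$. Under $\PP'$, therefore, $y^j$ is a Brownian motion independent of the other input paths. Write $\sqrt\theta\,x=\xi+\eta$, where $\xi$ is the part driven by $y^j$. Lemma~\ref{l-ric}(b) gives $\E^{\PP'}e^{-\theta F(x)}\le e^{-\Lambda(\theta p_j)}$. Now apply (\ref{gibbs}).
\end{proof}

\section{Worst-Case Ratios for Classes of Information Structures}
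\label{s-main}

All our examples come from one family, in which the subsystems are identical and interact only through the terminal pay-off.

\begin{definition}(Integrator game)
\label{d-int}
For $v\in\R^N$ and $\lambda>0$, take $T=1$ and
\[
dx^i=u^i_t\,dt+dW^i,\qquad z=\sum_iv_ix^i,\qquad J(u)=\frac12\E\Big\{\int_0^1|u_t|^2dt+\lambda z(1)^2\Big\},
\]
with scalar $x^i$ and $x(0)=0$. Here $y=x$.
\end{definition}

Put $|v_S|^2=\sum_{i\in S}v_i^2$. Direct substitution gives
\begin{equation}
K[\theta p_S](t)=\frac{vv^*}{\lambda^{-1}+\theta|v_S|^2(1-t)},\qquad \Lambda(\theta p_S)=\frac12\log\big(1+\theta\lambda|v_S|^2\big). \label{int}
\end{equation}
For these games we abbreviate
\[
k(t)=\frac1{\lambda^{-1}+1-t},\qquad L=\frac12\int_0^1k\,dt=\frac12\log(1+\lambda).
\]

\subsection{Nonanticipative Information Structures}

Assign to each noise $W^j$ a set $S_j$ of DMs, and consider the strategy
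\begin{equation}
u^i_t=-\sum_{j:\,i\in S_j}B^{(i),*}K[p_{S_j}]x^{(j)},\qquad dx^{(j)}=\big(A-p_{S_j}K[p_{S_j}]\big)x^{(j)}dt+B^{(j)}dW^j, \label{super}
\end{equation}
with $x^{(j)}(0)=0$. Then $x=\sum_jx^{(j)}$, and the summands are independent and centered. Hence the pay-off of (\ref{super}) is $\sum_j\frac12\int_0^T\tr(p_jK[p_{S_j}])\,dt$.

The first assertion below extends \cite[Theorem~3]{CA2} to networks. It uses the known decomposition by noise sources \cite{SP,LL}.

\begin{theorem}(Nonanticipative signaling)
\label{t-nis}
For every game and network,
\begin{equation}
\JN=\sum_{j=1}^N\ell_j,\qquad \ell_j=\frac12\int_0^T\tr\big(p_jK[p_{\Nb_j}]\big)dt. \label{nis}
\end{equation}
Moreover $\alpha\le\rho_{\rm NIS}(\Gamma)\le\alpha^*$. In particular $\rho_{\rm NIS}(\Gamma)=\alpha$ if $\Gamma$ is perfect.
\end{theorem}

\begin{proof}
Strategy (\ref{super}) with $S_j=\Nb_j$ is admissible and has pay-off $\sum_j\ell_j$. For the converse, let $\Pi_j\xi=\E(\xi\,|\,W^j)-\E\xi$. The $\Pi_j$ are mutually orthogonal projections. By Bessel's inequality, the pay-off of $(x,u)$ is at least the sum of the pay-offs of the pairs $(\Pi_jx,\Pi_ju)$. The $j$th pair is adapted and solves (\ref{sys}) with the noise $W^j$ alone. Also $\Pi_ju^i=0$ for $i\notin\Nb_j$. Completing the square shows that its pay-off is at least $\ell_j$.

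If $S$ is a clique, then $S\subset\Nb_j$ for $j\in S$. Lemma~\ref{l-ric}(a) and (\ref{sub}) give $\sum_{j\in S}\ell_j\le\Lambda(p_S)\le\JC$. Summing over an optimal weighting of cliques gives $\JN\le\alpha^*\JC$.

Finally, let $v$ be the indicator of a largest independent set. By (\ref{int}), the integrator game has $\JN=\alpha L$ and $\JC=\frac12\log(1+\alpha\lambda)$. Let $\lambda\to\infty$.
\end{proof}

\subsection{Feedback Information Structures}

Under feedback a DM can pass on what it observes by moving its own input path, and the team pays for that motion.

\begin{theorem}(Feedback signaling)
\label{t-fis}
For every network,
\[
\gamma\le\rho_{\rm LIN}(\Gamma)\le4\gamma,\qquad\gamma^*\le\rho_{\rm FIS}(\Gamma)\le4\gamma .
\]
\end{theorem}

\begin{proof}
{\bf Upper bound.} Partition ${\mathbb Z}_N$ into $\gamma$ sets $S$, each containing a hub $h$ with $S\subset\Nb_h$. Let $x^S$ be the part of the state driven by $y^S=(y^i)_{i\in S}$. We use linear strategies in which $u^S$ depends only on $y^S$. The processes $x^S$ are then independent and centered, so the pay-offs of the sets add. By (\ref{sub}), it suffices to achieve at most $4\Lambda(p_S)+o(1)$ for each set.

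Fix $S$. Write $B=[B^{(i)}]_{i\in S}$, $K=K[p_S]$ and $d=\sum_{i\in S}d_i$. Let $\iota\in\R^d$ be the unit vector of the first coordinate of the hub, and let $\phi_n(t)=\sqrt2(\cos nt,\dots,\cos dnt)^*$. Define $\hat x(0)=0$ and
\begin{align*}
d\hat x&=(A-p_SK)\hat x\,dt+\sqrt2\,B\phi_n\,\iota^*dy^S,\qquad e=x^S-\hat x,\\
u^S_t&=-B^*K\hat x+\sqrt2\,\iota\,\phi_n^*B^*Ke.
\end{align*}
Every member of $S$ can compute $\hat x$ from $y^h$. Only the hub needs $e$, and it observes $y^S$. So this is a linear feedback strategy. As in \cite{SK}, the hub transmits the current estimation error.

By (\ref{square}) applied to the set $S$, the pay-off is
\[
\Lambda(p_S)+\frac12\E\int_0^T\big|(I+\sqrt2\,\iota\phi_n^*)B^*Ke\big|^2dt.
\]
As $n\to\infty$, we have $\phi_n\to0$ and $\phi_n\phi_n^*\to I$ weakly$^*$ in $L^\infty$. The covariance of $(\hat x,e)$ solves a linear differential equation whose coefficients are uniformly bounded and affine in $(\phi_n,\phi_n\phi_n^*)$. By Gronwall's inequality and the Arzel\`a--Ascoli theorem, it converges uniformly to the solution of the equation with the limiting coefficients. The limiting covariance of $e$ is that of
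\[
d\bar e=(A-2p_SK)\bar e\,dt+B\,(dW^S-\sqrt2\,d\beta),\qquad\bar e(0)=0,
\]
where $\beta$ is a standard Brownian motion independent of $W^S$. The pay-off therefore tends to $\Lambda(p_S)+\frac32\E\int_0^T|B^*K\bar e|^2dt$. The Riccati equation gives
\[
\frac d{dt}\E(\bar e^*K\bar e)=-\E(\bar e^*H\bar e)-3\,\E|B^*K\bar e|^2+3\tr(p_SK).
\]
Hence $\E\int_0^T|B^*K\bar e|^2dt\le2\Lambda(p_S)$, and the limit is at most $4\Lambda(p_S)$.

\medskip\noindent{\bf Lower bound for all feedback strategies.} Consider an integrator game, and let $w$ attain $\gamma^*$. Apply Lemma~\ref{l-cut} with $\theta=1/\gamma^*$, multiply by $w_j$ and sum over $j$. By (\ref{int}),
\begin{equation}
\JF\ \ge\ \frac{\gamma^*}2\log\Big(1+\frac{\lambda}{\gamma^*}\min_jv_j^2\Big). \label{frac}
\end{equation}
Take $v=(1,\dots,1)$, divide by $\JC=\frac12\log(1+N\lambda)$ and let $\lambda\to\infty$.

\medskip\noindent{\bf Lower bound for linear strategies.} Keep $v=(1,\dots,1)$. The kernels of a linear strategy define a Volterra operator $\mathsf K$ on $L^2([0,1],\R^N)$, and $I-\mathsf K$ is invertible. The law $\PP$ of $y$ is equivalent to $\QQ$ and satisfies (\ref{gir}); see \cite{Hit}. Write $y(f)=\int_0^1\langle f,dy\rangle$, and define $W(f)$ likewise. By the stochastic Fubini theorem, $W(f)=y((I-\mathsf K^*)f)$.

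Let $g$ be the constant function $v$, and let $f=(I-\mathsf K^*)^{-1}g$. Then $z(1)=y(g)=W(f)$, so $\sigma^2:=\E z(1)^2=\|f\|^2$. Split $f=\sum_if_i$ by coordinates and put $g_i=(I-\mathsf K^*)f_i$. Then $\sum_ig_i=g$, and $g_i$ vanishes in the coordinates outside $\Nb_i$.

We choose $i_1,\dots,i_\gamma$ in turn. Before step $l\le\gamma$, some $j$ lies outside $\Nb_{i_1}\cup\dots\cup\Nb_{i_{l-1}}$. The $j$th coordinate of $g$ has norm one. Choose $i_l$ so that the $j$th coordinate of $g_{i_l}$ has norm at least $1/N$. The earlier functions vanish in that coordinate, so $g_{i_l}$ is at distance at least $1/N$ from their span. Hence the indices are distinct, and the Gram matrix $\Theta$ of the $g_{i_l}$ has $\det\Theta\ge N^{-2\gamma}$.

The vector $(y(g_{i_l}))_{l\le\gamma}$ is centered Gaussian under both measures. Under $\QQ$ its covariance is $\Theta$. Under $\PP$ it equals $(W(f_{i_l}))_{l\le\gamma}$, whose entries are independent with variances at most $\sigma^2$. Data processing and the formula for Gaussian relative entropy give
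\[
\sum_iD_i=\KL(\PP\|\QQ)\ \ge\ \frac\gamma2\Big(\log\frac1{N^2\sigma^2}-1\Big).
\]
Add $V=\lambda\sigma^2/2$ and minimize over $\sigma$. This yields $\JL\ge\frac\gamma2\log(\lambda/N^3)$. Divide by $\JC$ and let $\lambda\to\infty$.
\end{proof}

The lower bounds are attained on complete graphs. We now show that the constant in the upper bound is sharp, even against nonlinear strategies.

\begin{theorem}(Sharpness of the constant)
\label{t-star}
If $\Gamma_m$ is the star with $m$ leaves, then $\rho_{\rm FIS}(\Gamma_m)\to4$ as $m\to\infty$.
\end{theorem}

\begin{proof}
By Theorem~\ref{t-fis} only the lower bound is needed. Label the hub $0$, and take the integrator game with $v_0=0$ and $v_j=m^{-1/2}$ for $1\le j\le m$. Then $\JC=L$. Fix $\lambda\ge2$. By Lemma~\ref{l-trunc} it suffices to consider bounded strategies, and we may assume $J(u)\le4L$. Below, $o(1)$ refers to $m\to\infty$ and is uniform in the strategy, in $j$ and in $t$.

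Let $\G^j_t$ be generated by $(x^0,x^j)$ up to time $t$, and put
\[
\beta=\sum_jv_jW^j,\qquad R(t)=\E\int_0^t|u^0_s|^2ds,\qquad \tilde z^j(t)=z(t)-\E(z(t)\,|\,\G^j_t).
\]
Since $u^j_t$ is $\G^j_t$-measurable, (\ref{square}) gives
\begin{equation}
2J(u)\ \ge\ 2L+R(1)+\frac1m\sum_{j=1}^m\int_0^1k^2\,\E\,\tilde z^j(t)^2\,dt. \label{st0}
\end{equation}

\noindent{\bf Step 1: the total action of the leaves is nearly a function of $x^0$.} Fix $t$ and let $\zeta_j=v_j\int_0^tu^j_sds$, so that $z(t)-\beta(t)=\sum_j\zeta_j$. With $U=\int_0^1|u_s|^2ds$ we have $m\sum_j\zeta_j^2\le U$ and $\E U\le8L$. Put
\[
\zeta_j'=\zeta_j1\{|\zeta_j|\le m^{-3/4}\},\qquad r=\sum_j(\zeta_j-\zeta_j').
\]
Then $|r|\le U^{1/2}$ by the Cauchy--Schwarz inequality, and also $|r|\le m^{3/4}\sum_j\zeta_j^2\le m^{-1/4}U$. Thus $|r|\le m^{-1/8}U^{3/4}$, and $\E|r|^{4/3}=o(1)$.

Under $\QQ$, given the path of $x^0$ up to $t$, the $\zeta'_j$ are independent. Let $c_t$ be the conditional $\QQ$-mean of their sum, and let $Y=\sum_j\zeta_j'-c_t$. Hoeffding's lemma gives $\E^{\QQ}e^{aY}\le\exp(a^2m^{-1/2}/2)$ for all real $a$. Integrating over a Gaussian $a$ of variance $m^{1/2}/2$ gives $\E^{\QQ}\exp(m^{1/2}Y^2/4)\le\sqrt2$. Since $\KL(\PP\|\QQ)\le4L$, inequality (\ref{gibbs}) yields $\E Y^2\le4m^{-1/2}(4L+1)$. Therefore
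\begin{equation}
\|z(t)-\beta(t)-c_t\|_{L^{4/3}(\PP)}=o(1), \label{st1}
\end{equation}
where $c_t$ is bounded and $\G^j_t$-measurable for every $j$.

\medskip\noindent{\bf Step 2: a leaf cannot estimate $\beta$ well.} We adapt the entropy power recursion used for a single channel \cite[Chapter~16]{LS}, \cite{KH}. The process $W^j$ is $\G^j$-adapted, so estimating $\beta$ is the same as estimating $\beta'=\beta-v_jW^j$. We claim that for $s<t$ the conditional mutual information satisfies
\begin{equation}
I\big(\beta'(t);\G^j_t\,\big|\,\G^j_s\big)\le\tfrac12\big(R(t)-R(s)\big). \label{st2}
\end{equation}

To see this, use Girsanov's theorem to remove the drifts of $x^0$ and $x^j$ on $[s,t]$. The increments of $x^0$, $x^j$ and $\beta'$ on that interval become independent of each other and of the past. So $\beta'(t)$ and $\G^j_t$ become conditionally independent given $\G^j_s$. Now restore the drift of $x^j$. This multiplies the measure by a $\G^j_t$-measurable density, which preserves the conditional independence. The resulting measure $\PP'$ has $\KL(\PP\|\PP')=\frac12(R(t)-R(s))$. Conditional mutual information is at most the relative entropy to any measure with this conditional independence, so (\ref{st2}) follows.

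Let $n(t)=(2\pi e)^{-1}\exp\{2h(\beta'(t)|\G^j_t)\}$, where $h$ is differential entropy and $n(0)=0$. Under $\PP$, the Gaussian increment $\beta'(t)-\beta'(s)$ is independent of the past at time $s$. The conditional entropy power inequality \cite{CT} and (\ref{st2}) give
\[
n(t)\ \ge\ e^{-(R(t)-R(s))}\big\{n(s)+(1-1/m)(t-s)\big\}.
\]
Iterating over finer and finer partitions of $[0,t]$, we obtain
\[
n(t)\ge(1-1/m)\Sigma(t),\qquad \Sigma(t):=\int_0^te^{-(R(t)-R(s))}ds\le1 .
\]
A mean square error is at least the conditional entropy power. So $\tilde\beta=\beta(t)-\E(\beta(t)|\G^j_t)$ satisfies $\E\tilde\beta^2\ge\Sigma(t)-o(1)$. Also $\|\tilde\beta\|_{L^4}\le2\|\beta(t)\|_{L^4}\le3$. By H\"older's inequality and (\ref{st1}),
\[
\E\,\tilde z^j(t)^2\ \ge\ 2\E\big(\tilde\beta\,\tilde z^j(t)\big)-\E\tilde\beta^2
=\E\tilde\beta^2+2\E\big(\tilde\beta\,(z(t)-\beta(t)-c_t)\big)\ \ge\ \Sigma(t)-o(1).
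\]
Substituting in (\ref{st0}) gives
\begin{equation}
2J(u)\ge2L+X-o(1),\qquad X:=R(1)+\int_0^1k^2\Sigma\,dt. \label{st3}
\end{equation}

\noindent{\bf Step 3: a deterministic bound.} We have $\dot\Sigma=1-\dot R\Sigma$ almost everywhere and $\Sigma(1/2)\ge\frac12e^{-R(1/2)}$. Hence, for $t\ge1/2$,
\[
R(t)\ \ge\ \int_{1/2}^t\frac{ds}{\Sigma(s)}-\log\big(2\Sigma(t)\big).
\]
On $[1-1/\lambda,1]$ we have $k\ge\lambda/2$, so some $t$ in this interval has $\Sigma(t)\le4X/\lambda$. Use this $t$ and the inequality $1/\Sigma+k^2\Sigma\ge2k$. Then
\[
X\ \ge\ 2\int_{1/2}^{1-1/\lambda}k\,ds-\log\frac{8X}\lambda\ \ge\ 3\log\lambda-\log(128X).
\]
It follows that $X\ge3\log\lambda-\log(384\log\lambda)$. By (\ref{st3}),
\[
\liminf_{m\to\infty}\rho_{\rm FIS}(\Gamma_m)\ \ge\ 1+\frac{3\log\lambda-\log(384\log\lambda)}{\log(1+\lambda)}.
\]
Let $\lambda\to\infty$.
\end{proof}

\subsection{Nonanticipative Versus Feedback Information Structures}

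On the star we have $\rho_{\rm NIS}=N-1$ and $\rho_{\rm FIS}\le4$. This already shows that feedback can gain a factor of order $N$. The next theorem identifies the leading constant.

\begin{theorem}(Largest gain from feedback)
\label{t-gain}
Let $N\ge3$.
\begin{enumerate}
\item[(I)] For every game and every network with $N$ DMs, $\JN\le\frac12(\sqrt N+1)^2\,\JF$.
\item[(II)] For every $c<(N-1)/2$ there is an integrator game on the star with $\JN>c\,\JL\ge c\,\JF$.
\end{enumerate}
\end{theorem}

\begin{proof}
(I) Fix a feedback strategy, an index $j$ and $0<\eps\le1$. Write $S=\Nb_j$ and $S^c={\mathbb Z}_N\setminus S$. We bound the term $\ell_j$ of (\ref{nis}) twice: once through the DMs in $S$, and once mainly through those in $S^c$.

First, Lemma~\ref{l-ric}(a) and Lemma~\ref{l-cut} give
\begin{equation}
\ell_j\le\Lambda(p_j)\le D_S+V. \label{g1}
\end{equation}

Second, let $K'=K[p_S+\eps p_{S^c}]$. Apply Lemma~\ref{l-ric}(c) with $q_0=p_{S\setminus\{j\}}$, and increase $q$ from $p_j$ to $p_j+\eps p_{S^c}$. This gives
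\[
\ell_j\ \le\ \frac12\int_0^T\tr(p_jK')\,dt+\frac\eps2\int_0^T\tr(p_{S^c}K')\,dt.
\]
By Lemma~\ref{l-ric}(a), $K'\preceq K[\eps p]\preceq\eps^{-1}K[p]$. So the first term is at most $c_j/\eps$, where $c_j=\frac12\int_0^T\tr(p_jK[p])\,dt$. For the second term use $p_{S^c}\preceq p$ and (\ref{weighted}), with $r_i=1$ on $S$ and $r_i=1/\eps$ on $S^c$. We obtain
\begin{equation}
\ell_j\ \le\ c_j/\eps+D_{S^c}+\eps(D_S+V). \label{g2}
\end{equation}

Adding $(1-\eps)$ times (\ref{g1}) to (\ref{g2}) yields $(2-\eps)\ell_j\le J(u)+c_j/\eps$. Now sum over $j$, using $\sum_jc_j=\JC\le J(u)$:
\[
\JN\le\frac{N+1/\eps}{2-\eps}\,J(u).
\]
For $\eps=N^{-1/2}$ the factor is at most $\frac12(\sqrt N+1)^2$.

(II) Let $N$ be the hub, and take $v=(1,\delta,\dots,\delta,0)$ with $\delta>0$. By (\ref{nis}) and (\ref{int}),
\[
\JN=L+\frac{N-2}2\log(1+\lambda\delta^2)=(N-1+o(1))L\qquad(\lambda\to\infty).
\]
Put $s=\delta\sqrt{N-2}$, $\xi=\delta\sum_{j=2}^{N-1}x^j$ and $e=\xi-\sqrt s\,x^N$. Consider the linear feedback strategy
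\begin{equation}
u^1_t=-k\,(x^1+\sqrt s\,x^N),\qquad u^2=\dots=u^{N-1}=0,\qquad u^N_t=ke/\sqrt s. \label{relay}
\end{equation}
Then $\xi$ is a Brownian motion of variance $s^2t$, and $de=-ke\,dt+d\xi-\sqrt s\,dW^N$. Also $z=x^1+\xi$, so $u^1+kz=ke$. Since $\dot k=k^2$,
\begin{align*}
\frac d{dt}\E(ke^2)&=-k^2\E e^2+(s^2+s)k,\\
\frac d{dt}\E(kz^2)&=k^2\E e^2-\E|u^1_t|^2+(1+s^2)k .
\end{align*}
The first identity gives $\frac12\int_0^1k^2\E e^2dt\le(s^2+s)L$. Since $k(1)=\lambda$, the second gives
\begin{equation}
J(u)=(1+s^2)L+\Big(1+\frac1s\Big)\frac12\int_0^1k^2\E e^2dt\ \le\ 2(1+s+s^2)L. \label{two}
\end{equation}
Choose $\delta$ small and then $\lambda$ large.
\end{proof}

The same game tests the optimality conditions of \cite{CA2}. Its adjoint process is $\psi(t)=\lambda v\,\E(z(1)\,|\,{\mathbb F}_t)$, where ${\mathbb F}_t$ is the full filtration. Let $\G^i_t$ be the feedback information of DM $i$. The conditional Hamiltonian equations of \cite[Theorem~2(II)]{CA2} then read
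\begin{equation}
u^i_t=-\lambda v_i\,\E\big(z(1)\,\big|\,\G^i_t\big),\qquad i\in{\mathbb Z}_N. \label{ham}
\end{equation}

\begin{corollary}(Conditional Hamiltonian equations)
\label{c-ham}
Let $N\ge3$ and $c<(N-1)/2$. There is an integrator game on the star in which (\ref{ham}) has a solution, and every feedback strategy solving (\ref{ham}) has $J(u)>c\,\JF$.
\end{corollary}

\begin{proof}
Take the game of Theorem~\ref{t-gain}(II). Under the strategy
\[
u^j_t=-\frac{\lambda v_j^2}{1+\lambda v_j^2(1-t)}\,x^j(t),\qquad j\in{\mathbb Z}_N,
\]
the states are independent and centered, and $\E(x^j(1)|{\mathbb F}_t)=x^j(t)/(1+\lambda v_j^2(1-t))$. So this strategy solves (\ref{ham}).

Since $v_N=0$, every solution has $u^N=0$. Then $D_{\Nb_j}=D_j$ for each leaf $j$. Sum Lemma~\ref{l-cut} over the leaves, with $\theta=1/N$:
\[
J(u)\ge\sum_{j<N}\frac12\log\big(1+\lambda v_j^2/N\big)=(N-1+o(1))L\qquad(\lambda\to\infty).
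\]
Compare this with (\ref{two}).
\end{proof}

Two observations are in order.

\begin{description}
\item[(O1):] The game of Corollary~\ref{c-ham} has identity diffusion matrix. It satisfies Assumptions~1 and~2 and the convexity conditions (B1), (B2) of \cite{CA2}. For $N\ge4$, those hypotheses therefore do not make the conditional Hamiltonian equations sufficient under feedback information. This does not affect the nonanticipative case, nor does it concern the weak formulation conditions derived later in \cite{C3}.

\item[(O2):] Equation (\ref{ham}) ignores the effect of a decision on what the other DMs learn, so it leaves the hub idle. In (\ref{relay}) the hub spends about $L$ to report the weak subsystems, and DM $1$ spends about $L$ to steer the total. These two payments correspond to (\ref{g1}) and (\ref{g2}).
\end{description}

Feedback information is not always the better of the two, because a controlled path mixes the noise of a DM with its decisions.

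\begin{theorem}(Largest loss from feedback)
\label{t-loss}
Let $N\ge2$.
\begin{enumerate}
\item[(I)] For every game and network, $\JF\le\JL\le(3N/5+1)\JN$. On bipartite networks the factor can be replaced by $\lfloor N/2\rfloor+1$.
\item[(II)] On every connected network, the supremum of $\JF/\JN$ over integrator games is at least $\gamma^*$. On some trees with $N$ vertices it is at least $\lfloor N/2\rfloor$.
\end{enumerate}
\end{theorem}

\begin{proof}
(I) For an independent set $I$, let $\partial I$ be its set of neighbors. Choose $I$, possibly empty, to maximize $|I|-|\partial I|$. Then $|\partial I|\le|I|$. In the graph obtained by deleting $I\cup\partial I$, every independent set has at least as many neighbors as elements, since otherwise it could be added to $I$.

By a theorem of Tutte \cite{Tut}, a graph with this property is spanned by disjoint edges and odd cycles. A triangle is a clique, and a cycle of length $2l+1\ge5$ splits into $l+1\le\frac35(2l+1)$ cliques. So the remaining vertices split into $b$ cliques, where $|\partial I|+b\le3N/5$. If $\Gamma$ is bipartite there are no odd cycles, and $|\partial I|+b\le\lfloor N/2\rfloor$.

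Use (\ref{super}) with $S_j=\Nb_j$ for $j\in I$, with $S_j=\{j\}$ for $j\in\partial I$, and with $S_j$ the clique containing $j$ otherwise. By (\ref{nis}) and (\ref{sub}), its pay-off is at most
\[
\JN+(|\partial I|+b)\JC\le(1+|\partial I|+b)\JN .
\]
It remains to implement it by linear feedback. Substitute $dW^j=dy^j-u^j_tdt$ in (\ref{super}). For $j\in I$, the decision $u^j$ involves only $x^{(j)}$, so $x^{(j)}$ solves a linear equation driven by $y^j$. For $i\in\partial I$, the decision $u^i$ involves $x^{(i)}$ and the processes $x^{(j)}$ with $j\in I\cap\Nb_i$. So $x^{(i)}$ solves a linear equation driven by paths that DM $i$ observes. For each clique $S$, the processes $(x^{(j)})_{j\in S}$ solve a linear system driven by $y^S$. Every DM can thus compute its decision from its feedback information.

(II) Fix a root, and let $v_j=\delta^{a_j}$, where $0<\delta<1$ and $a_j$ is the distance from $j$ to the root. Each vertex $j$ other than the root has a neighbor of weight $v_j/\delta$. By (\ref{nis}) and (\ref{int}), as $\lambda\to\infty$,
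\[
\JN=\sum_j\frac{v_j^2}{|v_{\Nb_j}|^2}\cdot\frac12\log\big(1+\lambda|v_{\Nb_j}|^2\big)\le\big(1+N\delta^2+o(1)\big)L.
\]
On the other hand, (\ref{frac}) gives $\JF\ge(\gamma^*-o(1))L$. Let $\lambda\to\infty$ and then $\delta\to0$.

For the last assertion, take a path with $\lceil N/2\rceil$ vertices and attach one leaf to each of $\lfloor N/2\rfloor$ of them. The sets $\Nb_j$ of these leaves are disjoint, so $\gamma^*\ge\lfloor N/2\rfloor$.
\end{proof}

\begin{remark}(The matching condition)
\label{r-match}
Suppose $|u|^2$ is replaced by $u^*R(t)u$ with $I\preceq R(t)\preceq\kappa I$, which allows coupling among the decisions. Each of the four infima grows by a factor between $1$ and $\kappa$. So all our upper bounds on ratios persist with an extra factor $\kappa$.

Some restriction of this kind is necessary. In the game of Theorem~\ref{t-gain}(II), remove the actuators of DMs $2,\dots,N-1$ and keep their noise. Strategy (\ref{relay}) does not use them, so (\ref{two}) still holds. Under nonanticipative information, no DM that observes their noise can affect $z$, so $\JN\ge\lambda s^2/2$. The ratio $\JN/\JF$ is then unbounded already for $N=3$.
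\end{remark}

\section{Conclusions and Future Work}
\label{s-conc}

For linear-quadratic games with matched noise and zero initial state on undirected networks, feedback can improve on the optimal nonanticipative strategy by a factor asymptotic to $N/2$, and by no more. The worst-case loss relative to the centralized optimum is the independence number for nonanticipative strategies on perfect networks. For linear feedback it is within a factor $4$ of the domination number on every network.

Two gaps remain. For nonlinear feedback, Theorem~\ref{t-fis} determines the worst-case loss within a factor $4$ on trees, but only within $4(1+\log N)$ in general. We do not know whether $\rho_{\rm FIS}$ is always at least a constant multiple of $\gamma$. For networks that are not bipartite, Theorem~\ref{t-loss} leaves the leading constant between $1/2$ and $3/5$.

\end{document}
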